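# RECOVERING A MULTIDIMENSIONAL CONVEX BODY FROM THE COLLISION TIMES OF A STOCHASTIC BILLIARD

Claude

*Autonomous unpublished manuscript*

*Abstract.* A particle moves at unit speed in a convex body in $R^m$, $m\ge3$, and is reflected by the cosine law. Only the times of its collisions are recorded. We prove that this record determines, up to congruence, every smooth body in $R^3$ among smooth bodies. In every dimension it determines every polytope, and a generic smooth positively curved body, among piecewise smooth bodies. For each $m\ge16$ we construct non-congruent analytic bodies whose records have the same law.

**1.** Borovkov [8], extending a planar search strategy of Lalley and Robbins [15], proposed to integrate over a convex domain and its boundary by following a randomly reflected particle. He observed that the collision times $T_n$ already carry geometric information: $T_n/n$ converges to a dimensional constant times the ratio of volume to surface area. Here we ask how much can be learned from these times when no position or direction is observed. In many cases the answer is the whole domain, and with it every integral that depends only on its shape. In high dimensions there are exceptions.

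Throughout, $m\ge3$, and a *body* is a bounded open convex set $\Omega\subset R^m$. It is *smooth* if $\partial\Omega$ is of class $C^\infty$. It is *piecewise smooth* if $\partial\Omega$ contains a relatively open set $\Gamma$ of full area which is a $C^\infty$ hypersurface with finitely many components. For a smooth body we take $\Gamma=\partial\Omega$, and for a polytope we take the union of the relative interiors of the facets. Let $\nu_0$ be the area measure on $\partial\Omega$, $\nu$ its normalization to mass one, and $n_x$ the inner unit normal.

From $x\in\Gamma$ the particle leaves in a direction $v$ whose density is proportional to $(n_x,v)_+$. The hitting points $P_0,P_1,\dots$ form a Markov chain with transition density $C_mJ(x,y)$ with respect to $\nu_0$, where $C_m$ is a dimensional constant and
$$J(x,y)=\frac{(n_x,y-x)\,(n_y,x-y)}{|x-y|^{m+1}}. \tag{1}$$
We observe the flight times $L_i=T_i-T_{i-1}=|P_i-P_{i-1}|$. Two bodies are called *isochronous* if the sequences $(L_i)_{i\ge1}$, with $P_0$ uniformly distributed, have the same law.

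For piecewise smooth bodies the chain converges to $\nu$ in total variation exponentially fast, uniformly in $P_0\in\Gamma$ [9]. By the ergodic theorem, a single infinite sequence of collision times therefore almost surely determines the stationary law of $(L_i)$. Any two bodies which are not isochronous can thus be told apart with probability one.

Let $\mathrm{II}\ge0$ be the second fundamental form of $\Gamma$, and put
$$w=(\operatorname{tr}\mathrm{II})^2+2\operatorname{tr}(\mathrm{II}^2).$$
Our results are as follows.

**Theorem 1.** *Isochronous piecewise smooth bodies $\Omega,\Omega'\subset R^m$ are congruent in each of the following cases:*

(a) *$m=3$ and both bodies are smooth;*

(b) *$\Omega$ is a polytope;*

(c) *the function $w$ of $\Omega$ has a critical point in $\Gamma$ at which $w>0$ and the eigenvalues of the Hessian of $w$ are distinct and non-zero.*

*Among smooth bodies of positive curvature, condition* (c) *is open in the $C^4$ topology and dense in the $C^\infty$ topology.*

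**Theorem 2.** *For every $m\ge16$ there are $\lfloor m/16\rfloor+1$ bodies in $R^m$ which are isochronous and pairwise non-congruent. They are centrally symmetric, have real analytic boundaries of positive curvature, and can be taken arbitrarily close to a ball.*

So the restriction on the dimension in (a) cannot simply be dropped. We do not know whether (a) extends to $4\le m\le15$.

**Remark.** The stationary law of a single flight is the chord length distribution of stereology. Blaschke asked whether it determines a convex body. Mallows and Clark [16] answered in the negative with two polygons, while Waksman [20] obtained uniqueness for generic polygons. Averkov and Bianchi [2] proved uniqueness in the plane when the chords are labelled by their directions. For related questions on distance distributions see [17].

Work on the billiard itself has mostly concerned its convergence to equilibrium [9, 11]. The closest inverse results known to us characterize the ball. Abas [1] showed that, among $C^1$ convex bodies, only balls have uncorrelated successive flights. Bilyk et al. [6] showed that, among $C^2$ convex bodies, only the ball in $R^3$ has independent successive hitting points. They read off the curvature from short chords, as we do in Lemma 2. Battista and Souto [3] study an analogous question for the times at which a geodesic on a hyperbolic surface crosses given curves.

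The idea behind Theorem 1 is that, although we cannot steer the particle, we can weight its flights by $e^{i\lambda L}$. As $\lambda\to\infty$, this selects the flights whose tangential velocity is the gradient of a function that has already been recovered. With $m-1$ independent functions one can aim in every direction from one boundary point, and so measure the whole body. Theorem 2 uses the Clifford systems of Ferus, Karcher and Münzner [13] and the quadratic maps studied by Radeschi [18].

**2.** Before the proofs we note that, for polytopes, finitely many Monte Carlo averages suffice. For a multi-index $j=(j_1,\dots,j_k)$ of non-negative integers put
$$M_j(\Omega)=\mathbf E\prod_{i=1}^kL_i^{\,m+1+2j_i},$$
the expectation being taken in the stationary regime. Let $\Delta(\Omega,\Omega')$ be the Hausdorff distance minimized over isometries. Let $\mathcal P$ be the class of polytopes with at most $N$ vertices which lie between the balls of radii $1/R$ and $R$ about the origin.

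**Corollary.** *There are a finite set $\mathcal J$ of multi-indices, depending only on $m,N$, and constants $C,\gamma>0$, depending only on $m,N,R$, such that*
$$\Delta(\Omega,\Omega')\le C\max_{j\in\mathcal J}|M_j(\Omega)-M_j(\Omega')|^{\gamma},\qquad \Omega,\Omega'\in\mathcal P. \tag{2}$$
*Hence $\Omega\in\mathcal P$ can be estimated from $T_1,\dots,T_n$ with an error $\Delta$ of order $n^{-\gamma/2}$ in probability.*

*Proof.* We combine Theorem 1(b) with a standard algebraic argument (cf. [5]). Triangulate $\partial\Omega$ without new vertices. Let the vector $z$ list the vertices, areas and inner normals of the simplices, together with $1/\nu_0(\partial\Omega)$. By adding simplices of zero area we make its length depend only on $m,N$.

By (1), each $M_j$ is a polynomial in $z$. By Hilbert's basis theorem, finitely many of the polynomials $M_j(z)-M_j(z')$ generate the ideal generated by all of them. If these finitely many vanish, then all the $M_j$ agree. Since the flights are positive and bounded, the polytopes are then isochronous, and hence congruent.

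Now parametrize $\mathcal P$ by $N$-tuples of points, which form a compact semialgebraic set. The functions $\Delta$ and $M_j$ are semialgebraic and continuous. For $M_j$, continuity holds because the joint law of $(x,n_x)$ under $\nu$ is weakly continuous in the body [19, Section 4.2]. If continuous semialgebraic functions $f,g$ on a compact semialgebraic set satisfy $\{f=0\}\subset\{g=0\}$, then $|g|\le C|f|^\gamma$ by Łojasiewicz's inequality [7, Corollary 2.6.7]. This gives (2).

Finally, by exponential mixing the empirical versions of the $M_j$ have errors of order $n^{-1/2}$. As the estimator, take a member of $\mathcal P$ whose moments are closest to them. ∎

This argument gives no explicit bound for $\mathcal J$ or $\gamma$.

**3.** We now prepare the proof of Theorem 1. Fix isochronous piecewise smooth bodies $\Omega,\Omega'$ and put $d=m-1$. We work on the disjoint union $Y$ of the two boundaries, and $\Gamma$ now denotes the union of their smooth parts. Distances and kernels always refer to points of the same boundary, and $\nabla$ is the gradient along the boundary.

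On $\mathcal H=L^2(\partial\Omega,\nu)\oplus L^2(\partial\Omega',\nu')$ define, for bounded Borel $h$,
$$A_hu(y)=C_m\int J(x,y)\,h(|x-y|)\,u(x)\,\nu_0(dx).$$
Then $\|A_h\|\le\sup|h|$ and $A_h^*=A_{\bar h}$. On each boundary,
$$\langle A_{h_1}\cdots A_{h_k}1,1\rangle=\mathbf E\,h_1(L_1)\cdots h_k(L_k).$$
Let $\mathcal M$ be the weakly closed algebra generated by the identity and all the $A_h$. It is a von Neumann algebra. By isochrony and weak continuity,
$$\langle B1_{\partial\Omega},1_{\partial\Omega}\rangle=\langle B1_{\partial\Omega'},1_{\partial\Omega'}\rangle,\qquad B\in\mathcal M. \tag{3}$$

Call a set $E\subset Y$ *audible* if multiplication by $1_E$ belongs to $\mathcal M$. These sets form a $\sigma$-algebra containing the null sets, and functions measurable with respect to it will also be called audible. By the spectral theorem, a bounded function is audible exactly when multiplication by it belongs to $\mathcal M$. From (3) we get:
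$$\text{countably many audible functions have the same joint law under }\nu\text{ and }\nu'. \tag{4}$$
An audible function is *regular* if it is smooth on an open subset of $\Gamma$ of full measure.

**Lemma 1.** *Let $g$ be a real function on $Y$, and let $S_j\in\mathcal M$ be self-adjoint. Suppose that $S_ju\to gu$ in $\mathcal H$ for all $u$ in a set $\mathcal D$, and that $(g+i)\mathcal D$ is dense. Then $g$ is audible.*

*Proof.* For $u\in\mathcal D$,
$$(S_j+i)^{-1}(g+i)u-u=(S_j+i)^{-1}(gu-S_ju)\to0.$$
The resolvents have norm at most one, so they converge strongly to multiplication by $(g+i)^{-1}$. This operator therefore lies in $\mathcal M$. ∎

**Lemma 2.** *The function $w$ is audible. If $f,g$ are regular, then so is $w\,(\nabla f,\nabla g)$.*

*Proof.* Let $\varphi$ be bounded, audible, and smooth on an open set $G\subset\Gamma$ of full measure. For $k\ge0$, the operator $S_\varepsilon$ with kernel
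$$\varepsilon^{-2k-2}J(x,y)\,1_{\{|x-y|<\varepsilon\}}\,(\varphi(x)-\varphi(y))^{2k}$$
is self-adjoint, and it belongs to $\mathcal M$ by the binomial formula.

Let $z$ be the tangential part of $y-x$. Both factors in the numerator of (1) equal $\frac12\mathrm{II}_x(z,z)+O(|z|^3)$, locally uniformly on $\Gamma$. Integrating in polar coordinates, we find that for $u\in C_c^\infty(G)$, uniformly as $\varepsilon\to0$,
$$S_\varepsilon u\to\frac{q_ku}{8(k+1)},\qquad q_k(x)=\int_{S^{d-1}}\mathrm{II}_x(\theta,\theta)^2\,(\nabla\varphi(x),\theta)^{2k}\,d\theta .$$
Since $q_k$ is continuous on $G$, Lemma 1 applies with $\mathcal D=C_c^\infty(G)$. So each $q_k$ is audible.

Now $q_0$ is a positive multiple of $w$. Where $w>0$ we have $\mathrm{II}(\theta,\theta)\ne0$ for almost all $\theta$, so $q_k^{1/(2k)}\to|\nabla\varphi|$ there. Thus $w|\nabla\varphi|^2$ is audible. Unbounded $\varphi$ are treated through $\arctan\varphi$, and polarization completes the proof. ∎

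Let $x\in\Gamma$, and let $\xi$ be a tangent vector at $x$ with $|\xi|<1$. The ray from $x$ in the direction $\xi+\sqrt{1-|\xi|^2}\,n_x$ enters the body. Denote its exit point by $y(x,\xi)$ and put $\ell(x,\xi)=|x-y(x,\xi)|$. These maps are continuous, and they are smooth where $y(x,\xi)\in\Gamma$.

**Lemma 3.** *Let $O\subset\Gamma$ be open and audible, and let $\varphi$ be audible and smooth on $O$. Suppose that for almost every $x\in O$ either $|\nabla\varphi(x)|>1$, or else $|\nabla\varphi(x)|<1$ and $y_\varphi(x):=y(x,\nabla\varphi(x))\in\Gamma$. Then the set $O_\varphi=\{x\in O:|\nabla\varphi(x)|<1\}$ is audible. So are the functions*
$$|x-y_\varphi(x)|,\qquad J(x,y_\varphi(x)),\qquad w(y_\varphi(x)),$$
*extended by zero outside $O_\varphi$.*

*Proof.* The points of $O$ that satisfy the alternative form an open set $G$. Take a real $h\in C_c^\infty(0,\infty)$, and let $\psi$ be either $1$ or $1/(1+w)$. Put $h_\lambda(r)=h(r)e^{i\lambda r}$ and
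$$U_\lambda=A_{h_\lambda}1_Oe^{i\lambda\varphi},\qquad S_\lambda=(\lambda/2\pi)^d\,U_\lambda^*\,\psi\,U_\lambda ,$$
where functions act by multiplication. The operators $S_\lambda$ are self-adjoint and belong to $\mathcal M$.

For $u\in C_c^\infty(G)$ and $z\in O$,
$$S_\lambda u(z)=\Big(\frac{\lambda}{2\pi}\Big)^d\iint a(z,y)\,\psi(y)\,a(x,y)\,u(x)\,e^{i\lambda\Psi(x,y)}\,\nu_0(dx)\,\nu_0(dy),$$
where $a(x,y)=C_mJ(x,y)h(|x-y|)$ and
$$\Psi(x,y)=|x-y|+\varphi(x)-|z-y|-\varphi(z).$$

For $x\in\operatorname{supp}u$, the gradient of $\Psi$ in $x$ vanishes only if $x\in O_\varphi$ and $y=y_\varphi(x)$. These points $y$ form a compact subset of $\Gamma$. Choose $\chi\in C_c^\infty(\Gamma)$ equal to one near this set. On the support of $1-\chi(y)$, repeated integration by parts in $x$ gives a contribution smaller than any power of $1/\lambda$, uniformly in $y$ and $z$. This step needs no smoothness at $y$, since $y$ and the unit vector $n_y$ enter only as parameters. We may therefore insert the factor $\chi(y)$, after which the integrand is smooth.

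At a critical point of $\Psi$, the unit vectors from $x$ to $y$ and from $z$ to $y$ have the same tangential part at $y$. By convexity both have non-positive inner product with $n_y$, so they coincide. The open chord from $x$ to $y$ lies inside the body, and hence $x=z$.

Thus the only possible critical point is $(z,y_\varphi(z))$. There $\Psi=0$, and the Hessian has the form
$$\begin{pmatrix}*&B\\B^T&0\end{pmatrix},\qquad B(\xi,\eta)=-\frac{(\xi^\perp,\eta^\perp)}{|x-y|},$$
where $\perp$ denotes projection onto the hyperplane orthogonal to the chord. The projections from the two tangent spaces have as determinants the cosines of the angles between the chord and the normals. Hence $|\det B|=J(x,y)>0$. The Hessian therefore has signature zero and determinant $\pm J(x,y)^2$.

The stationary phase formula in $2d$ variables [14, Section 7.7] now gives
$$S_\lambda u(z)\to g(z)u(z),\qquad g(z)=C_m^2\,1_{O_\varphi}(z)\,J(z,y_\varphi(z))\,h(|z-y_\varphi(z)|)^2\,\psi(y_\varphi(z)).$$
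The convergence is bounded. Indeed, apart from the unimodular factor $e^{-i\lambda\varphi(z)}$, the integrand depends smoothly on the parameters $(z,n_z)$. These range over the compact set $Y\times S^{m-1}$, and for every value of them all critical points are non-degenerate. So the double integral is $O(\lambda^{-d})$ uniformly.

It follows that $S_\lambda u\to gu$ in $\mathcal H$. The same holds trivially if $u$ vanishes on $O$. Since $g$ is bounded, Lemma 1 shows that it is audible. Taking $\psi=1$ and letting $h\uparrow1$, we see that $1_{O_\varphi}(x)J(x,y_\varphi(x))$ is audible, and hence so is $O_\varphi$. Dividing by this function and varying $h$ and $\psi$ gives the other two assertions. ∎

**Lemma 4.** *Suppose that $d$ regular functions have linearly independent gradients at some point where they are all smooth. Then $\Omega$ and $\Omega'$ are congruent.*

*Proof.* Let $f=(f_1,\dots,f_d)$ be smooth on an open set $G$ of full measure. Let $O\subset G$ be the non-empty open set where the gradients are independent. By Sard's theorem the set $C$ of critical values of $f|_G$ is null, and hence so is $O\cap f^{-1}(C)$. Thus $O$ coincides with $f^{-1}(R^d\setminus C)$ up to a null set, and is audible. By (4) it has positive measure in both boundaries.

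For $t\in R^d$ put $\varphi_t=(t,f)$. For $x\in O$, the map $t\mapsto\nabla\varphi_t(x)$ is a linear isomorphism onto the tangent space. Since the chain has a transition density, $y(x,\xi)\in\Gamma$ for almost every $\xi$ in the unit ball. By Fubini's theorem, Lemma 3 applies to $\varphi_t$ for almost every $t$. Fix a countable dense set $\mathcal T$ of such $t$.

Let $\ell_t(x)=\ell(x,\nabla\varphi_t(x))$ on $O_{\varphi_t}$, and $\ell_t=0$ elsewhere. By (4), the sequence $(\ell_t)_{t\in\mathcal T}$ has the same law on $O\cap\partial\Omega$ as on $O\cap\partial\Omega'$. By Lusin's theorem, each of its two ranges contains a $\sigma$-compact set of full measure for this law, so the ranges meet. Hence there are $x\in O\cap\partial\Omega$ and $x'\in O\cap\partial\Omega'$ with
$$\ell_t(x)=\ell_t(x')\quad\text{for all }t\in\mathcal T.$$

The open ellipsoids $\{t:|\nabla\varphi_t(x)|<1\}$ and $\{t:|\nabla\varphi_t(x')|<1\}$ contain the same points of $\mathcal T$, so they coincide. Therefore the linear map given by $\nabla\varphi_t(x)\mapsto\nabla\varphi_t(x')$ and $n_x\mapsto n_{x'}$ is orthogonal. By continuity it carries each chord of $\Omega$ issuing from $x$ to a chord of $\Omega'$ issuing from $x'$ of the same length. These open chords fill the two bodies. ∎

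**4.** We prove part (c) and the genericity statement. By Lemma 2, the functions
$$f_1=w,\qquad f_{k+1}=w\,(\nabla w,\nabla f_k)$$
are regular. Near the given critical point use orthonormal coordinates on the tangent plane in which the Hessian of $w$ is $\operatorname{diag}(a_1,\dots,a_d)$. By induction,
$$f_k(x)=\text{const}+c_k\sum_ia_i^kx_i^2+O(|x|^3),\qquad c_k>0 .$$
At $x=(s,\dots,s)$ the Jacobian of $(f_1,\dots,f_d)$ is $cs^d\det(a_i^k)+O(s^{d+1})$ with $c>0$. The Vandermonde determinant is non-zero, so Lemma 4 applies.

Condition (c) persists under $C^2$-small changes of $w$, which gives openness. For density, take a maximum point of $w$ and write the boundary near it as the graph of a function $u$ over the tangent plane, in coordinates that diagonalize the Hessian of $w$. Add to $u$ a small term which is supported near the origin and equals $\sum b_ix_i^4$ close to it. This changes $w$ by
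$$12\sum_i b_i\,(2\operatorname{tr}\mathrm{II}+4\,\mathrm{II}_{ii})\,x_i^2+O(|x|^3),$$
where $\mathrm{II}$ is taken at the origin. The coefficients in brackets are positive. So the point stays critical, and the eigenvalues can be moved independently to achieve (c).

**5.** Now let $\Omega$ be a polytope. By Lemma 2 and (4), $w$ vanishes on the smooth part of $\partial\Omega'$. Its finitely many components are therefore flat, and $\Omega'$ is a polytope too. We take for $\Gamma$ the union of the relative interiors of all the facets.

For an open set $E\subset\Gamma$ and $y\in\Gamma$ put
$$\rho_E(y)=\inf\{|x-y|:\ x\in E,\ x\text{ is not on the facet of }y\}.$$
In the next lemma, the use of projections onto domains of influence follows the boundary control method [4]. The uniqueness step adapts the classical argument for spherical means with centres on a hyperplane [10, Chapter VI].

**Lemma 5.** *If $E$ is open and audible, then $\rho_E$ is audible.*

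*Proof.* Fix $t>0$. Let $\mathcal N$ be the common kernel of the operators $1_EA_h$ with $h$ vanishing on $[t,\infty)$. The orthogonal projection onto $\mathcal N$ belongs to $\mathcal M$. It suffices to show that $\mathcal N$ consists exactly of the functions vanishing almost everywhere on $\{\rho_E<t\}$. Such functions lie in $\mathcal N$, because $J(x,y)=0$ for points on the same facet.

Conversely, let $v\in\mathcal N$. Fix a facet $F$, and choose coordinates $y=(\bar y,y_m)$ with $F\subset\{y_m=0\}$ and with the polytope in $\{y_m>0\}$. For smooth $g$ on $R^m$ put
$$\Lambda(g)=\int y_m\,v(y)\,\partial_{n_y}g(y)\,\nu_0(dy),$$
the integral being over the boundary of this polytope.

Let $H$ be smooth and vanish on $[t^2,\infty)$. For $x\in F$, formula (1) shows that $\Lambda(H(|x-\cdot|^2))$ is a constant multiple of $A_hv(x)$, where $h(r)=r^{m+1}H'(r^2)$. By continuity it vanishes for every $x\in E\cap F$. We claim that
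$$\Lambda\big(q(\bar y)\,H(|x-y|^2)\big)=0,\qquad x\in E\cap F, \tag{5}$$
for all such $H$ and all polynomials $q$. Differentiating (5) in $x_k$, $k<m$, replaces $qH$ by $2(x_k-y_k)qH'$, and $H'$ runs over the same class as $H$. So (5) follows by induction on the degree of $q$.

Fix $x\in E\cap F$. The functions $\bar y$ and $|x-y|^2$ are smooth coordinates on the open half-ball $\{y_m>0,\ |x-y|<t\}$. Approximating by polynomials in these coordinates in the $C^1$ norm, with a cut-off in the last one, we deduce from (5) that $\Lambda(g)=0$ for every test function $g$ on the half-ball.

Take $g=bg_0$, where $b$ is the signed distance to the hyperplane of another facet $F'$, and $g_0$ is supported near a relative interior point of $F'$ in the half-ball. We obtain $\int_{F'}y_mvg_0\,d\nu_0=0$. Thus $v=0$ almost everywhere on the other facets within distance $t$ of $x$, as required. ∎

Let $K_k$ be the union of the $k$-dimensional faces, and let $\delta_k$ be the distance to $K_k$. We show by downward induction that $\delta_{m-2},\dots,\delta_0$ are audible.

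*A criterion.* Let $k\le m-2$. Suppose that open audible sets $E_j\subset\Gamma$ are at Hausdorff distance less than $\varepsilon_j$ from $K_k$ on each boundary, where $\varepsilon_j\to0$. Then $\delta_k$ is audible.

Indeed, the set $E_j^*=E_j\cup\{\rho_{E_j}<\varepsilon_j\}$ is open and audible, and it lies within $2\varepsilon_j$ of $K_k$. Every $c\in K_k$ belongs to at least two facets, so $E_j^*$ has points within $\varepsilon_j$ of $c$ on two different facets. Hence $|\rho_{E_j^*}-\delta_k|\le2\varepsilon_j$, and Lemma 5 applies.

*The first step.* The sets $\{\rho_\Gamma<\varepsilon\}$ converge to $K_{m-2}$ as $\varepsilon\to0$. So $\delta_{m-2}$ is audible.

*The inductive step.* Let $\delta_k$ be audible, where $1\le k\le m-2$. Consider the open audible sets
$$E_t=\{y\in\Gamma:\delta_k(y)>t\},\qquad O_t=\{y\in\Gamma:\ \delta_k(y)<t^2,\ \rho_{E_t}(y)>t+3t^2\}.$$
We claim that $O_t\to K_{k-1}$ as $t\to0$. All limit points clearly lie in $K_k$.

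Let $c$ be in the relative interior of a $k$-face $R$. Near $c$, the function $\delta_k$ is the distance to the affine hull of $R$. Let $y\in\Gamma$ be near $c$ with $\delta_k(y)<t^2$, and let $y_0$ be its projection onto $R$. Choose a facet containing $R$ other than that of $y$, and a unit vector $e\perp R$ pointing from $c$ into its relative interior. For small $t$, the point $y_0+(t+t^2)e$ lies on that facet, belongs to $E_t$, and is within $t+2t^2$ of $y$. So $y\notin O_t$, and $c$ is not a limit point.

Now let $c$ be in the relative interior of a $(k-1)$-face $Q$. The tangent cone of the polytope at $c$ is the sum of the tangent cones of the $k$-faces containing $Q$. Every non-zero vector in it therefore makes an acute angle with a vector of one of these cones. By compactness there is $\theta\in(0,1)$ such that
$$\delta_k(z)\le\theta|z-c|$$
for all boundary points $z$ near $c$. Hence $\operatorname{dist}(c,E_t)\ge t/\theta>t+3t^2$ for small $t$, and $c$ lies in the closure of $O_t$. Such points $c$ are dense in the compact set $K_{k-1}$, which proves the claim. By the criterion, $\delta_{k-1}$ is audible.

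The $\delta_k$ are semialgebraic, hence smooth outside a closed null set, and so they are regular. Take a flag of faces $R_0\subset R_1\subset\dots\subset R_{m-1}$. On the facet $R_{m-1}$ use orthonormal coordinates with origin $R_0$ in which $R_k$ spans the first $k$ axes. Choose successively a relative interior point of each $R_k$, each sufficiently close to the previous one. We arrive at an open subset of the facet on which
$$\delta_k^2=x_{k+1}^2+\dots+x_{m-1}^2,\qquad 0\le k\le m-2.$$
The gradients of the $\delta_k$ are independent wherever all $x_i\ne0$. Lemma 4 now gives part (b).

**6.** We turn to part (a). Let $m=3$, let both bodies be smooth, and let $\mathcal S$ be the algebra of audible functions that are smooth on all of $Y$. It contains $w$, and by Lemma 3 it contains $\ell(x,0)$.

If $f\in\mathcal S$, the set $\{|t\nabla f|=1\}$ is null for all but countably many $t$. For the remaining $t$, Lemma 3 applies to $\varphi=tf$ with $O=Y$. In particular the sets $\{|t\nabla f|<1\}$ are audible, so $|\nabla f|^2\in\mathcal S$.

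*Suppose first that every member of $\mathcal S$ is constant on $\partial\Omega$.* By (4) it takes the same constant value on $\partial\Omega'$. The constant $\ell(x,0)$ is the diameter of each body, since a diameter is normal to the boundary at its ends. The ball with this radius and centre $y(x,0)$ contains the body and touches it at $x$. So the principal curvatures $k_1\ge k_2$ are positive.

Since $w=3k_1^2+2k_1k_2+3k_2^2$ is constant, $k_2$ is minimal where $k_1$ is maximal. By Hilbert's lemma [12, Section 5-2], a point of positive Gaussian curvature with this property is umbilic. Then all points are umbilic. Both bodies are therefore balls, and they have the same $w$.

*Now suppose that some $f\in\mathcal S$ is not constant on $\partial\Omega$.* By Lemma 4 we may assume that any two members of $\mathcal S$ have dependent gradients everywhere. Take a regular value $c$ of $f$ on $Y$ which is attained on $\partial\Omega$. The set $\{f=c\}$ is a finite union of closed curves, and every member of $\mathcal S$ is constant on each of them.

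Fix one such curve $\Sigma\subset\partial\Omega$. There is a curve $\Sigma'\subset\partial\Omega'$ on which every member of $\mathcal S$ takes the same value as on $\Sigma$. Otherwise, choose for each of the finitely many candidates a function $g_j\in\mathcal S$ that distinguishes it from $\Sigma$. Then $(f-c)^2+\sum_j(g_j-g_j|_\Sigma)^2$ vanishes on $\Sigma$ and is bounded away from zero on $\partial\Omega'$, contrary to (4).

Rescale $f$ so that $|\nabla f|=1$ on $\Sigma\cup\Sigma'$. For $x\in\Sigma\cup\Sigma'$ let $e_0$ be the unit tangent to the curve, and put
$$e_1=\nabla f(x),\qquad e_2=n_x,\qquad Z(x,a)=x+a_1e_1+a_2e_2\quad(a\in R^2).$$
Let $|t|<1$ be non-exceptional. Multiply the three functions of Lemma 3 for $\varphi=tf$ by a smooth cut-off function of $|\nabla f|^2$, equal to one on the curves and supported in $\{|t\nabla f|<1\}$. The products belong to $\mathcal S$, so they are constant on $\Sigma\cup\Sigma'$. Using continuity in $t$, we obtain two facts.

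(i) The section $D=\{a: Z(x,a)\text{ lies in the body}\}$ is the same for all $x\in\Sigma\cup\Sigma'$.

(ii) For $a\in\partial D$ with $a_2>0$, the numbers $J(x,Z(x,a))$ and $w(Z(x,a))$ do not depend on $x$.

The set $D$ is a smooth convex domain, tangent to the line $a_2=0$ at the origin. Every point of space lies in the normal plane of a closed curve at a nearest point of that curve. Hence
$$\Omega=Z(\Sigma\times D),\qquad \Omega'=Z(\Sigma'\times D). \tag{6}$$

Let $N(a)$ be the inner unit normal of $\partial D$. At $Z=Z(x,a)$, $a\in\partial D$, we have
$$n_Z=\alpha\,(N_1e_1+N_2e_2)+\beta e_0,\qquad \alpha>0,\quad\alpha^2+\beta^2=1 .$$
If $a_2>0$, then $(N,a)<0$ and $J(x,Z)=-\alpha a_2(N,a)/|a|^4$. If $a_2=0$, then $n_Z=n_x$ and $\alpha=1$. So $\alpha$ depends only on $a$.

In terms of arc length $s$ along either curve, write
$$e_0'=\kappa_1e_1+\kappa_2e_2,\qquad e_1'=-\kappa_1e_0+\tau e_2,\qquad e_2'=-\kappa_2e_0-\tau e_1, \tag{7}$$
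and put $p_x(a)=1-\kappa_1a_1-\kappa_2a_2$. Then $\partial_sZ=p_xe_0+\tau(a_1e_2-a_2e_1)$. For $a\in\partial D$ this vector is orthogonal to $n_Z$, which gives
$$(1-\alpha(a)^2)\,p_x(a)^2=\alpha(a)^2\,\tau(x)^2\,(a_1N_2-a_2N_1)^2 . \tag{8}$$

*We claim that $\tau=0$ on both curves.* Suppose that $\tau\ne0$ on a maximal interval of values of $s$. For small $a\ne0$ on $\partial D$ we have $a_1N_2-a_2N_1=a_1(1+o(1))\ne0$. By (8), $\alpha(a)<1$ at these points, so $a_2>0$ there and they are not collinear.

By (8) and continuity, $p_x(a)/\tau(x)$ is constant on the interval for each such $a$. So the affine function $p_x/\tau(x)$ is constant on the interval, and hence so are $\tau,\kappa_1,\kappa_2$. By maximality the interval is the whole curve. Now (7) shows that
$$W=\tau e_0-\kappa_2e_1+\kappa_1e_2$$
is a constant vector. Thus $\frac{d}{ds}(x,W)=\tau\ne0$, which is impossible on a closed curve. This proves the claim.

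If $p_x$ is the same for all $x\in\Sigma\cup\Sigma'$, the two framed curves solve (7) with the same constant coefficients. They are then congruent, and by (6) so are the bodies.

It remains to treat the case where two different functions $p,\tilde p$ occur among the $p_x$. Both equal one at the origin, so they have at most one common zero. By (8) and continuity, $\alpha\equiv1$, that is, $n_Z=N_1e_1+N_2e_2$.

The sections are therefore lines of curvature. One principal curvature at $Z$ is the curvature $k(a)$ of $\partial D$. The other, $k^*\ge0$, belongs to the direction $e_0$. From $\partial_sn_Z=-k^*\partial_sZ$ we get
$$(\nabla p_x,N)=-k^*p_x\quad\text{on }\partial D. \tag{9}$$
Since $w$ is strictly increasing in $k^*$, fact (ii) shows that $k^*$ depends only on $a$ when $a_2>0$. By (9), the vector field
$$V=p\nabla\tilde p-\tilde p\nabla p$$
is tangent to the arc $\partial D\cap\{a_2>0\}$.

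The field $V$ is non-zero and affine, with skew-symmetric derivative. So it generates translations or rotations. Translations are impossible, since the arc is not straight. Hence the arc lies on a circle, with centre $b$ and radius $r$, say. It is tangent to the line $a_2=0$ at its ends, so $\partial D$ is the whole circle.

For a rotation, $\nabla p$ and $\nabla\tilde p$ are independent, and $V(b)=0$ gives $p(b)=0$. Thus $(\nabla p,N)=-p/r$ on $\partial D$. By (9) and continuity, $k^*=1/r=k$ for all $x$ and $a$. The normal planes cover space, so both boundaries are spheres of radius $r$. This completes the proof of Theorem 1.

**7.** Finally, we prove Theorem 2. Identify $R^8$ with the pairs $(p,q)$ of quaternions. Let $\omega_1,\dots,\omega_4$ be the units $1,\mathbf i,\mathbf j,\mathbf k$, and put
$$Q_0(p,q)=(p,-q),\qquad Q_i(p,q)=(\omega_iq,\ \bar\omega_ip),\quad 1\le i\le4.$$
These maps are symmetric and have trace zero. Direct multiplication gives
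$$Q_iQ_l+Q_lQ_i=2\delta_{il}I,\qquad Q_0Q_1Q_2Q_3Q_4=-I. \tag{10}$$

Let $k=\lfloor m/16\rfloor$. For $0\le j\le k$, let $Q_i^{(j)}$ be the block diagonal matrix on $R^{16k}$ whose first $2k-j$ blocks are $Q_i$ and whose last $j$ blocks are $-Q_i$. These matrices satisfy the first relation in (10), whereas
$$\big|\operatorname{tr}Q_0^{(j)}Q_1^{(j)}\cdots Q_4^{(j)}\big|=16(k-j). \tag{11}$$
Write points of $R^m$ as $X=(x,z)$ with $x\in R^{16k}$, and define
$$G_j(X)=|X|^{10}+\varepsilon\prod_{i=0}^4(Q_i^{(j)}x,x),\qquad \Omega_j=\{G_j<1\}.$$
For small $\varepsilon>0$, the Hessian of the homogeneous polynomial $G_j$ is positive definite away from the origin. So $\Omega_j$ is a centrally symmetric analytic body of positive curvature, and it tends to the unit ball as $\varepsilon\to0$.

*The bodies are not congruent.* An isometry from $\Omega_j$ onto $\Omega_l$ fixes the centre, so it is an orthogonal map $U$. By homogeneity $G_l\circ U=G_j$, so $U$ identifies the two products of quadratic forms. These forms have rank $16k$ and are therefore irreducible. Extend the matrices by zero to $R^m$. By unique factorization,
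$$U^TQ_i^{(l)}U=c_iQ^{(j)}_{\sigma(i)}$$
for a permutation $\sigma$, and comparison of eigenvalues gives $c_i=\pm1$. Since the matrices anticommute, (11) forces $j=l$.

*The bodies are isochronous.* Put
$$\Theta_j(X)=\big(|x|^2,\ (Q_0^{(j)}x,x),\dots,(Q_4^{(j)}x,x),\ z\big).$$
Then $G_j=g\circ\Theta_j$ for a polynomial $g$ independent of $j$. Let $V=(\xi,\eta)$ be a standard Gaussian vector in $R^m$. We claim that the law of the random curve
$$r\mapsto\Theta_j(X+rV) \tag{12}$$
depends on $j$ and $X$ only through the value $\Theta_j(X)$.

Let $\mathcal A_j$ be the span of $I,Q_0^{(j)},\dots,Q_4^{(j)}$. The curve (12) is determined by $\Theta_j(X)$, by the vector $\eta$, which is independent of $\xi$, and by the variables $(B\xi,\xi)$ and $(Bx,\xi)$ for $B$ in this basis of $\mathcal A_j$. For $B,C\in\mathcal A_j$ with $B$ small,
$$\mathbf E\exp\{\tfrac12(B\xi,\xi)+(Cx,\xi)\}=\det(I-B)^{-1/2}\exp\{\tfrac12(C(I-B)^{-1}Cx,x)\}. \tag{13}$$
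If $B=bI+\sum b_iQ_i^{(j)}$ and $\rho=(1-b)^2-\sum b_i^2$, then
$$\det(I-B)=\rho^{8k},\qquad (I-B)^{-1}=\rho^{-1}\Big((1-b)I+\sum b_iQ_i^{(j)}\Big).$$
Moreover, $\mathcal A_j$ is closed under the product $B*C=\frac12(BC+CB)$, with a multiplication table independent of $j$, and
$$CEC=2\,C*(C*E)-(C*C)*E .$$
So $C(I-B)^{-1}C$ lies in $\mathcal A_j$, and its coefficients are functions of those of $B$ and $C$ that do not depend on $j$. Hence the Laplace transform (13) depends only on $\Theta_j(X)$ and on these coefficients. This proves the claim.

For $X\in\partial\Omega_j$, one step of the billiard can be read off from (12) by a rule independent of $j$. The quadratic terms of the curve give $|V|^2$. The cosine law is obtained by reweighting with
$$\frac1{|V|}\Big(-\frac{d}{dr}G_j(X+rV)\Big|_{r=0}\Big)_+$$
and normalizing. The flight time is $r_*|V|$, where $r_*$ is the positive root of $G_j(X+rV)=1$. The next value of $\Theta_j$ is the value of the curve at $r_*$.

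Thus $(\Theta_j(P_n),L_n)$ is a Markov chain whose transition rule does not depend on $j$. Start all the billiards at a boundary point lying in the first block $R^8$, on which all the $\Theta_j$ agree. The sequences of flight times then have the same law, and by convergence to equilibrium so do their stationary versions. ∎
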